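\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem*{Rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Proj}{\mathsf{P}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\lspan}{\mathsf{span}\,}
\newcommand{\cspan}{\overline{\mathsf{span}}\,}

\begin{document}

\title[Fenchel--Moreau identities by one separation]{Fenchel--Moreau identities on convex cones by one separation}
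\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The monotone conjugate of a function on a convex cone is its convex conjugate with slopes restricted to the dual cone. Chen and Xia showed that, under two conditions on the faces of a cone in a Hilbert space, every proper, convex, lower semicontinuous, and nondecreasing function equals its monotone biconjugate. We give a one-page proof of their theorem, which separates one point from one convex set and distinguishes no cases. We also show that, in finite dimensions, their sufficient condition is necessary.
\end{abstract}

\maketitle

\section{Introduction}

By the Fenchel--Moreau theorem, a proper, convex, and lower semicontinuous function on a Hilbert space $\cH$ is the supremum of its continuous affine minorants. For a nondecreasing function on a cone, one expects the nondecreasing minorants to be enough. This is true on the orthant $[0,\infty)^d$ (see \cite[Theorem~12.4]{rockafellar}), where a slope can be replaced by its positive part, as in \cite[Lemma~4.5]{chen}. It is also true on the cone $\bS^n_+$ of positive semidefinite matrices \cite[Proposition~B.1]{cx_tensor}, where it leads to a variational formula for a Hamilton--Jacobi equation from statistical inference.

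\smallskip

For a general cone $\C\subset\cH$ with dual cone $\C^\vee$, and for $f:\C\to(-\infty,\infty]$, the question is whether $f=f^{**}$, where
\begin{align}
    f^*(v)&=\sup_{y\in\C}\{\la v,y\ra-f(y)\},\quad\forall v\in\C^\vee,\label{eq:f*}\\
    f^{**}(x)&=\sup_{v\in\C^\vee}\{\la v,x\ra-f^*(v)\},\quad\forall x\in\C.\label{eq:f**}
\end{align}
Chen and Xia \cite[Theorem~2.2]{cx} answered it affirmatively under two conditions on the faces of $\C$. Theirs is the only proof we know in this generality. It first treats functions whose domain has an interior point, working in turn inside the domain, on its closure, and outside it. This part uses subdifferentials and a normal vector constructed as a weak limit. The Baire category theorem is then used to apply this case in the face generated by the domain. A further separation argument handles the points off that face.

\smallskip

The purpose of this note is to replace all of these stages by one application of the Hahn--Banach theorem. If $f^{**}(x)<r<f(x)$, we take the smallest face $\F$ containing \emph{both} $x$ and the domain of $f$, and separate
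\begin{align*}
    \text{the point }\ (tx,r)\qquad\text{from the set}\qquad \mathsf{epi}\,f-(\F\times\{0\}),
\end{align*}
where $\mathsf{epi}\,f$ is the epigraph and $t$ is slightly less than $1$. Subtracting $\F$ supplies interior points, so the domain of $f$ need not have any, and it makes the separating functional nonnegative on $\F$. Moving from $x$ to $tx$ makes a non-strict separation sufficient, so no closure has to be computed. The minimality of $\F$ then forces the functional to vanish, which is absurd.

\smallskip

Let us indicate where the ingredients come from. Passing to a minimal face, and testing its minimality on the kernel of a nonnegative functional, is how \cite[Lemma~4.4]{cx} separates a point from a face. Subtracting the positive cone, or passing to the largest nondecreasing minorant, is a classical device in ordered vector spaces \cite{anger,haagerup}; see also \cite[Lemma~2.4]{cx_hj}. The perturbation that deals with vertical hyperplanes comes from the proof of the classical identity in \cite[Theorem~1.11]{brezis}. Our contribution is the observation that, applied together at the point $(tx,r)$, these devices prove the whole theorem. No result of \cite{cx} is used.

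\smallskip

Section~\ref{s:def} fixes the notation and states the results. Section~\ref{s:prelim} recalls the separation theorem and proves the converse in finite dimensions. The main proof is in Section~\ref{s:proof}, and Section~\ref{s:ex} discusses examples.

\section{Definitions and main results}\label{s:def}

Throughout, $(\cH,\la\cdot,\cdot\ra)$ is a real Hilbert space of arbitrary dimension. We write $\cspan$ for the closed linear span and $\Proj_{\cH'}$ for the orthogonal projection onto a closed subspace $\cH'$. The terminology is that of \cite{cx}.

\subsection{Definitions related to cones}

By a \textit{cone} we mean a nonempty set $\C\subset\cH$ that is stable under linear combinations with nonnegative coefficients. It is \textit{pointed} if it contains no line. We write $x\preceq y$ for $y-x\in\C$. A \textit{face} of $\C$ is a cone $\F\subset\C$ such that
\begin{align*}
    0\preceq x\preceq y,\quad y\in\F\qquad\Longrightarrow\qquad x\in\F.
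\end{align*}
Thus $\C$ is a face, and so is any intersection of faces. The \textit{dual} of a cone $\F$, in particular of $\C$, is always taken within its closed span:
\begin{align*}
    \F^\vee=\{w\in\cspan\F:\ \la w,z\ra\geq0,\ \forall z\in\F\}.
\end{align*}
The next notion is due to Barker \cite{barker} in finite dimensions and to \cite{cx} in general.

\begin{Def}
We call $\C$ \textit{perfect} when each of its faces $\F$ equals $\F^\vee$ and has an interior point in $\cspan\F$.
\end{Def}

\subsection{Definitions related to functions}

Let $f:\C\to(-\infty,\infty]$ and set $\dom f=\{x\in\C: f(x)<\infty\}$. We call $f$ \textit{proper} if $\dom f\neq\emptyset$, and \textit{nondecreasing} if $f(x)\leq f(y)$ whenever $0\preceq x\preceq y$. The class $\Gamma_\nearrow(\C)$ consists of the proper nondecreasing functions that are also convex and lower semicontinuous (l.s.c.). The symbols $f^*$ and $f^{**}$ always refer to \eqref{eq:f*} and \eqref{eq:f**}.

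\subsection{Main results}

\begin{Th}\label{th:main}
Let $\C\subset\cH$ be a cone such that, for each face $\F$ of $\C$,
\begin{enumerate}[label={\rm(H\arabic*)}]
    \item\label{H1} $\F$ has an interior point in $\cspan\F$;
    \item\label{H2} $\F^\vee\subset\Proj_{\cspan\F}(\C^\vee)$.
\end{enumerate}
Then a proper function $f:\C\to(-\infty,\infty]$ satisfies $f=f^{**}$ exactly when it belongs to $\Gamma_\nearrow(\C)$.
\end{Th}

This is \cite[Theorem~2.2]{cx}, except that the statement there also requires $\C$ to be closed and pointed and its faces to be closed. Our proof does not use these assumptions. As in \cite{cx}, the theorem covers perfect cones.

\begin{Cor}\label{cor:perfect}
The conclusion of Theorem~\ref{th:main} holds on every perfect cone.
\end{Cor}

In finite dimensions, \ref{H1} is automatic \cite[Theorem~6.2]{rockafellar}. The remaining condition turns out to be necessary.

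\begin{Prop}\label{prop:converse}
Let $\cH$ be finite-dimensional and let $\C\subset\cH$ be a closed cone. If every $f\in\Gamma_\nearrow(\C)$ equals $f^{**}$, then \ref{H2} holds for each face $\F$ of $\C$.
\end{Prop}

In \cite[Proposition~2.4]{cx}, the inclusion in \ref{H2} is obtained with a closure on the right-hand side. The difference matters, since that weaker inclusion holds for all closed cones (see \cite[Remark~1]{pataki}).

\section{Preliminaries}\label{s:prelim}

Section~\ref{s:basic} contains everything that the proof of Theorem~\ref{th:main} relies on. Section~\ref{s:converse} is independent of that proof.

\subsection{Basic results of convex analysis}\label{s:basic}

We use the Hahn--Banach theorem in the following standard form.

\begin{Lemma}\label{l:HB}
Let $A$ be a convex set with nonempty interior in a real Hilbert space $X$, and let $p\in X\setminus A$. Then there is $u\in X\setminus\{0\}$ such that $\la u,a\ra\leq\la u,p\ra$ for all $a\in A$.
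\end{Lemma}

This is \cite[Theorem~1.6]{brezis} applied to $\{p\}$ and the interior of $A$, which is convex and dense in $A$.

\smallskip

Next, let $f:\C\to(-\infty,\infty]$ be proper. By \eqref{eq:f*}, each term of the supremum in \eqref{eq:f**} is at most $f(x)$, so $f^{**}\leq f$. Moreover, for $v\in\C^\vee$ and $c\in\R$,
\begin{align}\label{eq:minorant}
    \la v,\cdot\ra+c\leq f\ \text{ on }\dom f
    \qquad\Longrightarrow\qquad
    \la v,\cdot\ra+c\leq f^{**}\ \text{ on }\C,
\end{align}
because the inequality on the left says that $c\leq-f^*(v)$.

\subsection{Proof of Proposition~\ref{prop:converse}}\label{s:converse}

We combine the test functions of \cite[Lemma~3.7]{cx} with a reduction to extreme rays, as in \cite[Theorem~2]{pataki}.

Fix a face $\F$ and write $\Proj=\Proj_{\lspan\F}$. If $y,z\in\F$ and $y-z\in\C$, then $0\preceq y-z\preceq y$, so $y-z\in\F$. Hence $\F=\C\cap\lspan\F$, and $\F$ is closed. The cone $\F^\vee$ is closed, and it is pointed because it lies in $\lspan\F$. By \cite[Theorem~18.5]{rockafellar}, each of its nonzero elements is a finite sum of extreme vectors. Here, $w\in\F^\vee\setminus\{0\}$ is \textit{extreme} if $u\in\F^\vee$ and $w-u\in\F^\vee$ together force $u$ to be a multiple of $w$. Since $\Proj(\C^\vee)$ is a cone, it suffices to show that it contains each extreme $w$.

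Set $f=\la w,\cdot\ra$ on $\F$ and $f=\infty$ on $\C\setminus\F$. This function is proper, convex, and l.s.c. It is nondecreasing, since $0\preceq x\preceq y$ with $y\in\F$ puts both $x$ and $y-x$ in $\F$. Choose $x\in\F$ with $\la w,x\ra>0$. By assumption $f^{**}(x)=f(x)>0$, so some $v\in\C^\vee$ satisfies
\begin{align*}
    \la v,x\ra>f^*(v)=\sup_{z\in\F}\la v-w,z\ra.
\end{align*}
A finite supremum of a linear function over a cone is zero. Therefore $w-\Proj v\in\F^\vee$ and $\la\Proj v,x\ra>0$. As $\Proj v\in\F^\vee$ and $w$ is extreme, we get $\Proj v=\lambda w$, and pairing with $x$ shows that $\lambda>0$. Hence $w=\Proj(v/\lambda)\in\Proj(\C^\vee)$.\qed

\section{Proof of Theorem~\ref{th:main}}\label{s:proof}

If $f$ is proper and $f=f^{**}$, then $f$ is a supremum of continuous nondecreasing affine functions, so $f\in\Gamma_\nearrow(\C)$.

Conversely, let $f\in\Gamma_\nearrow(\C)$ and write $\Omega=\dom f$. Being proper and nondecreasing, $f$ has a finite minimum at $0$. Adding a constant to $f$ adds the same constant to $f^{**}$, so we may assume $f(0)=0$. Then $0\leq f^{**}\leq f$, where the first inequality is \eqref{eq:minorant} with $v=0$ and $c=0$. Suppose, for a contradiction, that
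\begin{align*}
    f^{**}(x)<r<f(x)
\end{align*}
for some $x\in\C$ and $r\in\R$. Since $f$ is l.s.c., we can fix $t\in(0,1)$ with $f(tx)>r$.

\subsection{The separation}

Let $\F$ be the intersection of all faces of $\C$ that contain $\Omega\cup\{x\}$, and let $\cH'=\cspan\F$. Consider
\begin{align*}
    A=\big\{(y-z,s):\ y\in\Omega,\ z\in\F,\ s\geq f(y)\big\}\subset\cH'\times\R.
\end{align*}
This set is convex because $f$ and $\F$ are. It contains $(-\F)\times[0,\infty)$, so it has nonempty interior in $\cH'\times\R$ by \ref{H1}. It does not contain $(tx,r)$, since $tx=y-z$ with $y\in\Omega$ and $z\in\F$ implies $f(y)\geq f(tx)>r$. Lemma~\ref{l:HB} thus gives a nonzero $(w,-\beta)\in\cH'\times\R$ such that
\begin{align}\label{eq:sep}
    \la w,y-z\ra-\beta s\leq\la w,tx\ra-\beta r,\quad\forall y\in\Omega,\ z\in\F,\ s\geq f(y).
\end{align}
Sending $s\to\infty$ shows that $\beta\geq0$. Replacing $z$ by $\lambda z$ and sending $\lambda\to\infty$ shows that $w\in\F^\vee$. By \ref{H2}, there is $v\in\C^\vee$ with $\Proj_{\cH'}v=w$. Taking $z=0$ and $s=f(y)$ in \eqref{eq:sep}, and using $y-tx\in\cH'$, we obtain
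\begin{align}\label{eq:key}
    \la v,y-tx\ra+\beta r\leq\beta f(y),\quad\forall y\in\Omega.
\end{align}

\subsection{The contradiction}

Let $\eps>0$. Since $f\geq0$, the right-hand side of \eqref{eq:key} is at most $(\beta+\eps)f(y)$. Dividing by $\beta+\eps$, applying \eqref{eq:minorant}, and evaluating at $x$, we get
\begin{align*}
    (1-t)\la v,x\ra+\beta r\leq(\beta+\eps)f^{**}(x).
\end{align*}
As $f^{**}(x)$ is finite, sending $\eps\to0$ yields
\begin{align*}
    (1-t)\la v,x\ra+\beta\big(r-f^{**}(x)\big)\leq0.
\end{align*}
Here $\la v,x\ra$ and $\beta$ are nonnegative and their coefficients are positive. Hence $\la v,x\ra=0$ and $\beta=0$. Now \eqref{eq:key} reads $\la v,y\ra\leq0$ for $y\in\Omega$, and equality holds because $v\in\C^\vee$. So $\Omega\cup\{x\}$ lies in the cone
\begin{align*}
    \{y\in\C:\ \la v,y\ra=0\}.
\end{align*}
This cone is a face of $\C$, since $0\preceq y\preceq y'$ implies $0\leq\la v,y\ra\leq\la v,y'\ra$. It therefore contains $\F$, which gives $w=\Proj_{\cH'}v=0$. This contradicts $(w,-\beta)\neq(0,0)$ and proves Theorem~\ref{th:main}.\qed

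\begin{Rem*}
If $\Omega$ has an interior point in $\cH$, then neither \ref{H1} nor \ref{H2} is needed. Run the argument with $\F=\C$, $\cH'=\cH$, and $v=w$. Once $v$ is known to be orthogonal to $\Omega$, it must be zero. This recovers \cite[Proposition~3.1]{cx}.
\end{Rem*}

\subsection{Proof of Corollary~\ref{cor:perfect}}

Condition \ref{H1} is part of the definition of a perfect cone. For each face $\F$, we have $\F\subset\C=\C^\vee$, and so $\F^\vee=\F=\Proj_{\cspan\F}(\F)\subset\Proj_{\cspan\F}(\C^\vee)$. This is \ref{H2}.\qed

\section{Examples}\label{s:ex}

We identify the closed cones in finite dimensions on which the identity holds, and then give an explicit failure.

\subsection{Nice cones}

For a closed cone in finite dimensions, \ref{H2} says that every linear functional that is nonnegative on a face agrees on that face with one that is nonnegative on $\C$. In conic optimization, such cones are called \textit{nice}, or \textit{facially dual complete} (see \cite[Definition~1 and Remark~1]{pataki}). By Theorem~\ref{th:main} and Proposition~\ref{prop:converse}, $f=f^{**}$ holds for all $f\in\Gamma_\nearrow(\C)$ if and only if $\C$ is nice. Polyhedral cones, second-order cones, $p$-cones, and $\bS^n_+$ are nice (see \cite{pataki}). On the other hand, Roshchina \cite[Theorem~2]{roshchina} constructed a closed cone in $\R^4$ that is not nice, although each of its faces is exposed. The identity fails for some function on that cone.

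\subsection{A cone on which the identity fails}

In the space of symmetric $2\times2$ matrices with the Frobenius inner product, consider the closed and pointed cone of \cite[Example~1]{pataki},
\begin{align*}
    \C=\big\{x:\ x_{11}\geq0,\ x_{22}\geq0,\ x_{12}\geq-\sqrt{x_{11}x_{22}}\big\}.
\end{align*}
The ray $\F=\{x\in\C: x_{12}=x_{22}=0\}$ is a face. Indeed, if $x,x'\in\C$ and $x+x'\in\F$, then $x_{22}=x'_{22}=0$, so $x_{12}$ and $x'_{12}$ are nonnegative with sum zero. Hence the function $f$ equal to $0$ on $\F$ and to $\infty$ elsewhere lies in $\Gamma_\nearrow(\C)$.

Since $\C\supset\bS^2_+$, every $v\in\C^\vee$ is positive semidefinite. If $f^*(v)<\infty$, then $v_{11}=0$, and consequently $v_{12}=0$ and $f^*(v)=0$. At $x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\in\C$, we thus have $f^{**}(x)=0$, whereas $f(x)=\infty$.

\end{document}
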